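\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\def\QQ{{\mathbb{Q}}}
\def\RR{{\mathbb{R}}}
\def\CC{{\mathbb{C}}}
\def\ZZ{{\mathbb{Z}}}
\def\KK{{\mathbb{K}}}
\def\FF{{\mathbb{F}}}
\def\OO{{\mathcal{O}}}
\def\pp{{\mathfrak{p}}}
\def\fa{{\mathfrak{a}}}
\def\ii{{\mathrm{i}}}
\DeclareMathOperator{\Tr}{Tr}

\title[A Gauss--Wantzel theorem for perfect divisions]{Cake cutting:\\ A Gauss--Wantzel theorem for perfect divisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For which $n$ can a mediator in the Blum-Shub-Smale-Robertson-Webb model cut a cake into $n$ pieces that two given players both find equal, if any finite number of cuts is allowed? For each integer $c\geq 1$ we give an explicit pair of measures for which this is possible if and only if $x^2-x+c$ has a root modulo $n$. When $c=1$, the cake can be cut into $3$, $7$ or $49$ equal pieces, but not into $2$, $5$ or $9$. We deduce this from an arithmetic form of Lyapunov's convexity theorem for these measures.

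We also show that, as the pair of measures varies, the possible answers to the question are exactly the nonempty sets of positive integers closed under taking divisors.
\end{abstract}

\maketitle

\section*{Introduction}

Gauss and Wantzel determined when a circle can be cut into $n$ equal arcs with ruler and compass: $n$ must be a power of $2$ times a product of distinct Fermat primes. Their theorem has two halves, an algebraic obstruction and a construction which succeeds whenever the obstruction is absent. Ch\`eze \cite{Cheze} has shown that obstructions of this kind occur in cake cutting. In this article we look for a theorem with both halves.

The cake is the interval $X=[0,1]$. Two players value it with probability measures $\mu_1$ and $\mu_2$, whose distribution functions $f_i(x)=\mu_i([0,x])$ are always assumed continuous and strictly increasing. A \emph{piece} is a finite union of intervals, and a \emph{division} is a partition $X=X_1\sqcup\dots\sqcup X_n$ into pieces. The division is \emph{perfect} when
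$$\mu_1(X_i)=\mu_2(X_i)=1/n\qquad (i=1,\dots,n).$$
Perfect divisions exist for every $n$, see \cite{Alon}.

We use the Blum-Shub-Smale-Robertson-Webb (BSSRW) model of \cite{Cheze}. A mediator may ask a player to evaluate an interval, or to cut off an interval of a given value. Between queries the mediator performs comparisons and the operations $+,-,\times,\div$ on the answers and on rational constants. We call a division \emph{constructible} when some algorithm in this model returns it on the input $(\mu_1,\mu_2)$. Our question is the following.

\begin{center}
\emph{Given two players, for which $n$ is a perfect division into $n$ pieces constructible?}
\end{center}

\noindent We call the set of these $n$ the \emph{spectrum} of $(\mu_1,\mu_2)$.

The classical impossibility results do not answer this question. No finite protocol halves the cake exactly for all pairs of measures \cite{RW}, even if one measure is known to be the length \cite[Theorem~8]{KRS}. Related lower bounds for approximate divisions are given in \cite{PW,BN}. In these results the bad measures depend on the protocol. Ch\`eze gives fixed measures, such as $f_1(x)=x$ and $f_2(x)=x^5$, for which no connected equitable division and no welfare maximizing division is constructible. However, polynomial distribution functions always have full spectrum. If their degrees are at most $D$, cut $X$ into $n^D$ equal cells, numbered from $0$, and sort the cells by the sum modulo $n$ of their digits in base $n$. By Prouhet's theorem on equal sums of powers, this division is perfect, see \cite{BORZ}.

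For rational functions the answer can be quite different.

\begin{Thm}\label{thm:1}
Let $c\geq1$ be an integer, and let
\begin{equation}\tag{$*$}\label{eq:pair}
\mu_1\big([0,x]\big)=x,\qquad \mu_2\big([0,x]\big)=\frac12\Big(x+\frac{cx}{x^2-x+c}\Big).
\end{equation}
In the BSSRW model, a perfect division into $n$ pieces is constructible if and only if the congruence
$$x^2-x+c\equiv0\pmod n$$
has a solution. When it has one, the cutpoints can be taken rational.
\end{Thm}

For $c=1$ the spectrum consists of the products of primes congruent to $1$ modulo $3$, with at most one extra factor $3$:
$$1,\ 3,\ 7,\ 13,\ 19,\ 21,\ 31,\ 37,\ 39,\ 43,\ 49,\ \dots$$
Thus this cake can be trisected and cannot be bisected. For $c=41$ we meet Euler's polynomial, and the first possible number of pieces after $1$ is $41$.

We will prove a more general statement. Call a vector $(a_i,b_i)_{1\leq i\leq n}$ \emph{inner} when
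$$a_i=\int\psi_i\,d\mu_1,\qquad b_i=\int\psi_i\,d\mu_2$$
for some measurable functions $\psi_1,\dots,\psi_n$ with sum $1$ which are bounded below by a positive constant. By Lyapunov's theorem, in the form of \cite{DWW}, the vectors $(\mu_1(X_i),\mu_2(X_i))_i$ coming from measurable partitions form a compact convex set. Every point of its relative interior is inner, being a proper convex combination of $(1/n,\dots,1/n)$ and a point of the set.

\begin{Thm}\label{thm:2}
Let $\mu_1,\mu_2$ be given by \eqref{eq:pair}, and let $(a_i,b_i)_{1\le i\le n}$ be an inner vector with rational coordinates. The following are equivalent.
\begin{enumerate}
\item Some constructible division has $\mu_1(X_i)=a_i$ and $\mu_2(X_i)=b_i$ for all $i$.
\item Some division with rational cutpoints has these values.
\item For each $i$, the polynomial $x^2-x+c$ has a root modulo the reduced denominator of $2b_i-a_i$.
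\end{enumerate}
\end{Thm}

Theorem~\ref{thm:1} is the case $\psi_i=1/n$.

The obstruction is the short half of the proof. It combines the degree computation of \cite{Cheze} with the fact that a rational function without $p$-adic poles is $p$-adically bounded. Im and Larsen use this fact in Waring's problem for rational functions \cite[Proposition~2.5]{IL}.

The construction is the main work. A symmetry reduces it to a problem about disjoint arcs on a circle with endpoints in a quadratic field, which we solve by means of subset sums. The result resembles Graham's theorem on sums of distinct unit fractions \cite{Graham}, where a real condition and a condition on denominators are together sufficient. We borrow from the study of unit fractions the idea of clearing a denominator one prime power at a time, see e.g. \cite{Croot}. Passing from signed sums to subset sums by a translation is a familiar device for complete sequences, compare \cite{Birch}. Equal sums of rational points on a circle, and divisibility conditions, also appear in work on rational designs \cite{MSS}, where one prescribes averages over a finite set rather than the measure of a union of arcs.

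Finally, we determine which sets are spectra.

\begin{Thm}\label{thm:3}
A set $S$ of positive integers is the spectrum of some pair of measures if and only if it is nonempty and contains all divisors of its elements. One can take for $\mu_1$ the Lebesgue measure and for $\mu_2$ a measure with density between $1/2$ and $2$.
\end{Thm}

For instance, two players may be able to obtain halves and thirds, but not sixths. Nothing similar happens with ruler and compass. The measure $\mu_2$ of Theorem~\ref{thm:3} is built by induction and is not given by a formula.

\section{Constructible divisions in the BSSRW model}

The query $eval_i(x,y)$ returns $f_i(y)-f_i(x)$. The query $cut_i(x,a)$ returns the point $y\in[0,1]$ with $f_i(y)=f_i(x)+a$. Following \cite{Cheze}, let $\KK_j$ be the field generated over $\QQ$ by the first $j$ answers. The arguments of the $j$-th query lie in $\KK_{j-1}$. If the algorithm stops after $k$ queries, the cutpoints of its output lie in $\KK_k$. We identify pieces which differ by finitely many points. The cutpoints of a piece are the points of $(0,1)$ where its indicator function jumps.

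A division with rational cutpoints is constructible. In fact the mediator need not know the measures in advance: it suffices to list all divisions with rational cutpoints and to test each one with $eval$ queries. For all the measures in Theorem~\ref{thm:1}, this single algorithm therefore finds a perfect division whenever some algorithm does.

\subsection*{Notations and elementary results}
Until Section~\ref{sec:spectra}, the measures are those of \eqref{eq:pair}. We set
$$Q(x)=x^2-x+c,\qquad \Delta=4c-1,\qquad h(x)=\frac{cx}{Q(x)},\qquad \nu=2\mu_2-\mu_1 .$$
Thus $\nu([a,b])=h(b)-h(a)$, $h(0)=0$, $h(1)=1$ and $h'(x)=c(c-x^2)/Q(x)^2$.

Let $\FF=\QQ(\sqrt{-\Delta})\subset\CC$ be the splitting field of $Q$. A prime $p$ is \emph{split} when it splits in $\FF$, that is, when $Q$ has a root in $\QQ_p$. Such a root lies in $\ZZ_p$. We put
$$\Lambda=\ZZ[\,1/p \;:\; p\text{ split}\,].$$
If $p$ divides $c$, then $Q$ has two simple roots modulo $p$, so $p$ is split. Hence $c$ is a unit of $\Lambda$.

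\begin{Lem}\label{lem:odd}
The function $f_2(x)=(x+h(x))/2$ is strictly increasing on $\RR$, and every field $\KK_j$ has odd degree over $\QQ$.
\end{Lem}
\begin{proof}
For real $x$ we have $Q(x)\geq(2\sqrt c-1)|x|\geq\sqrt c\,|x|$. Therefore
$$2f_2'(x)=\frac{Q(x)^2-cx^2+c^2}{Q(x)^2}>0 .$$
Only a $cut_2$ query can enlarge the field. Its answer $y$ satisfies $f_2(y)=\beta$ with $\beta\in\KK_{j-1}$. The cubic polynomial $2Q(T)(f_2(T)-\beta)\in\KK_{j-1}[T]$ has $y$ as its only real root. So the minimal polynomial of $y$ over $\KK_{j-1}$ has real coefficients and exactly one real root. Its degree is thus odd, and degrees multiply in a tower.
\end{proof}

\section{Impossible divisions}

\begin{Lem}\label{lem:local}
Let $\KK$ be a number field of odd degree and $p$ a prime which is not split. The $p$-adic valuation extends to a valuation $v$ of $\KK$ such that
$$v\big(Q(x)\big)\leq v(\Delta)\quad\text{and}\quad v\big(\Delta h(x)\big)\geq0\qquad\text{for all }x\in\KK .$$
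\end{Lem}
\begin{proof}
The local degrees above $p$ add up to $[\KK:\QQ]$, so some completion $\KK_v$ has odd degree over $\QQ_p$. The quadratic $Q$ is irreducible over $\QQ_p$, hence has no root in $\KK_v$.

Let $v(x)\geq0$. If $v(Q(x))>v(\Delta)$, then the identity $Q'(x)^2=4Q(x)-\Delta$ gives $2v(Q'(x))=v(\Delta)<v(Q(x))$. Hensel's lemma then produces a root of $Q$ in $\KK_v$, a contradiction. This proves the first inequality, and the second follows. If $v(x)<0$, then $v(Q(x))=2v(x)<0$ and $v(h(x))\geq-v(x)>0$.
\end{proof}

\begin{Lem}\label{lem:cong}
A rational number with reduced denominator $q$ belongs to $\Delta^{-1}\Lambda$ if and only if $Q$ has a root modulo $q$.
\end{Lem}
\begin{proof}
The first condition says that $v_p(q)\leq v_p(\Delta)$ for every nonsplit $p$. By the Chinese remainder theorem we may suppose that $q=p^e$. If $p$ is split, both conditions hold. Suppose that it is not. A root modulo $p^e$ forces $e\leq v_p(\Delta)$, by Lemma~\ref{lem:local} with $\KK=\QQ$. The converse follows from $Q(2c)=c\Delta$.
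\end{proof}

\begin{Prop}\label{prop:obstruction}
If $B$ is a piece of a constructible division and $\nu(B)$ is rational, then $\nu(B)\in\Delta^{-1}\Lambda$.
\end{Prop}
\begin{proof}
The number $\nu(B)$ is a finite sum of terms $\pm h(x)$ with $x\in\KK_k$. By Lemmas~\ref{lem:odd} and~\ref{lem:local}, the rational number $\Delta\nu(B)$ is integral at every nonsplit prime.
\end{proof}

\section{Possible divisions}

We first approximate the required division, with lengths that are exactly right. Then we exchange some intervals with their mirror images under $x\mapsto1-x$. This keeps the lengths and changes $\nu$ by differences of values of $c/Q$. Up to an affine change, $c/Q$ is a coordinate on a rationally parametrized circle. To make the correction exact we need some results about this circle.

\subsection{Sums of points on a circle}
Let $d$ be the squarefree part of $\Delta$. Then $d\equiv3\pmod4$, and the ring of integers of $\FF$ is $\OO=\ZZ[\omega]$ with $\omega=(1+\sqrt{-d})/2$. We denote by $\kappa$ the class number of $\FF$, and we write $\Tr z=z+\bar z$ for $z\in\CC$. For an integer $w\geq1$ we set
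$$N_w=\prod_{p\leq w,\ p\text{ split}}p^{\kappa w},\qquad L_w=N_w^{-1}\OO,\qquad R=\bigcup_w L_w .$$
The $L_w$ form an increasing sequence of lattices in $\CC$, and $R=\Lambda\OO$ is a ring. For large $w$ we have $2^w\leq N_w\leq\exp(\kappa w^2\log w)$. We also set
$$G=\{z\in\FF: |z|=1\},\qquad G_w=G\cap L_w .$$
An element of $G$ has valuation zero at each prime ideal fixed by conjugation. Hence $G\subset R$.

We use two kinds of elements of $G$. If $\pp$ is a prime ideal above a split prime, we choose a generator $\varpi$ of $\pp^\kappa$ and put $\theta_\pp=\bar\varpi/\varpi$. It generates the fractional ideal $\bar\pp^{\,\kappa}\pp^{-\kappa}$. For an integer $k\geq1$ we put
$$\eta_k=\frac{k\sqrt{-d}-1}{k\sqrt{-d}+1}=e^{\ii\vartheta(k)},\qquad\text{where }\vartheta(y)=2\arctan\frac1{y\sqrt d}.$$

The first lemma says that the gaps of $G_w$ decrease faster than any power of $w$.

\begin{Lem}\label{lem:dense}
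Let $A\geq1$ be an integer, and let $w$ be large enough in terms of $A$ and $d$. For every prime $p$, every arc of length $w^{-A}$ of the unit circle contains a point of $G_w$ which has valuation zero at the prime ideals above $p$.
\end{Lem}
\begin{proof}
The implied constants depend only on $A$ and $d$. Let $m=\lfloor w^{1/9}\rfloor$. Put $r=p$ if $p\leq m^3$, and $r=1$ otherwise. For $0\leq j\leq 9A$ consider
$$\beta_j=\sum_{l=0}^j(-1)^l\binom jl\vartheta\big(r(m+l)\big).$$
By the mean value theorem for finite differences, $\beta_j=(-r)^j\vartheta^{(j)}(\xi)$ for some $\xi\in[rm,r(m+j)]$. The expansion of $\vartheta$ in powers of $1/y$ gives $(-1)^j\vartheta^{(j)}(y)\sim 2\,j!\,d^{-1/2}y^{-j-1}$ as $y\to\infty$. So for large $m$ the $\beta_j$ are positive and
$$\beta_j\asymp r^{-1}m^{-j-1}.$$

Take the argument in $[0,2\pi)$ of the midpoint of the arc. Divide it with remainder by $\beta_0$, divide the remainder by $\beta_1$, and so on. The integer quotients $e_j$ satisfy $e_0=O(m^4)$ and $e_j=O(m)$ for $j\geq1$. The last remainder is $O(m^{-9A-1})=o(w^{-A})$. Thus $y=\exp(\ii\sum_je_j\beta_j)$ lies in the arc.

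The point $y$ is a product of the $\eta_{r(m+l)}$, $0\leq l\leq9A$, with integer exponents of size $O(m^4)$. The numerator and the denominator of $\eta_{r(m+l)}$ both have norm $dr^2(m+l)^2+1=O(m^8)$. This norm is less than $w$. It is also prime to $p$: it is $1$ modulo $p$ if $r=p$, and it is less than $m^3<p$ if $r=1$. So the nonzero valuations of $y$ occur only above primes less than $w$ and different from $p$. These primes are split because $y\in G$, and the valuations are $O(m^4\log w)=o(w)$. Hence $y\in G_w$.
\end{proof}

\begin{Lem}\label{lem:signed}
Let $J$ be a nonempty open arc. Every element of $R$ can be written $\pm z_1\pm\dots\pm z_s$ with $s\ge 0$ and distinct $z_1,\dots,z_s\in G\cap J$.
\end{Lem}
\begin{proof}
First, we show that the ring $\ZZ[G]$, which is the additive group generated by $G$, equals $R$. It contains $1-\eta_1=1/\omega$, hence $\omega=1-|\omega|^2/\omega$, hence $\OO$. It then contains $\OO+\OO\theta_\pp=\pp^{-\kappa}$ for each $\pp$ above a split prime, and the products of these ideals exhaust $R$.

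Second, we show that the additive group $M$ generated by $G\cap J$ contains $G$. Put $D_k=k^2d+1$. From $\Tr\eta_k=2-4/D_k$ we get, for all $z$,
\begin{equation}\label{eq:rec}
D_k\,z=(2D_k-4)\,z\eta_k^{-1}-D_k\,z\eta_k^{-2}.
\end{equation}
Choose $k$ such that $2\vartheta(k)$ is less than the length of $J$, and let $k'=D_k$. Then $\vartheta(k')<\vartheta(k)$, and $D_k$, $D_{k'}$ are coprime. Suppose that $M$ contains all points of $G$ with an argument in an interval $(a,b)$ at least as long as $J$. Let $z\in G$ have an argument in $[b,b+\vartheta(k'))$. By \eqref{eq:rec} for $k$ and $k'$, both $D_kz$ and $D_{k'}z$ lie in $M$, so $z\in M$. Repeating this step covers the circle. Thus $M=R$.

It remains to remove repetitions. For this it is enough to show that, given $z\in G\cap J$ and a finite set $T$, we can write $z$ as a signed sum of distinct points of $(G\cap J)\setminus T$. Indeed, we can then replace the terms of a signed sum one after another. Choose an arc $I$ so short that $zg/g'\in J\setminus T$ whenever $g,g'$ are distinct points of $I$. By Lemma~\ref{lem:dense}, for large $w$ the arc $I$ contains $w^3$ distinct points of $G_w$. Their $2^{w^3}$ subset sums lie in $L_w$ and have modulus at most $w^3$. There are only $O(w^6N_w^2)=\exp(O(w^2\log w))$ such lattice points, so two of the sums coincide. After cancelling common terms we have $g_0=\sum_{l\geq1}\pm g_l$ with distinct $g_0,g_1,\ldots\in G\cap I$. Then $z=\sum_{l\geq1}\pm zg_l/g_0$, as required.
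\end{proof}

Next we get rid of the signs, while keeping the points well separated. We write $\Sigma(Z)$ for the set of subset sums of a finite set $Z\subset\CC$.

\begin{Lem}\label{lem:subset}
Let $A=\kappa+3$, and let $J$ be an arc of positive length in the open upper half of the unit circle. For every large integer $W$ there are a finite set $Z\subset G\cap J$ and a point $\zeta\in\CC$ such that:
\begin{enumerate}
\item[(a)] the counterclockwise arcs of length $W^{-A}$ starting at the points of $Z$ lie in $J$ and have disjoint interiors;
\item[(b)] every $s\in L_W$ with $|s-\zeta|\leq1$ belongs to $\Sigma(Z)$.
\end{enumerate}
\end{Lem}
\begin{proof}
Choose four disjoint closed arcs $J_0,J_1,J_2,J_3$ of positive length in the interior of $J$. There is $\varepsilon\in(0,1)$ such that each parallelogram $[0,1]u_1+[0,1]u_2$, with $u_1\in J_1$ and $u_2\in J_2$, contains a closed disc of radius $\varepsilon$. Put
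$$M_w=4(w+1)^{\kappa+1},\qquad P_w=\lceil (M_w+1)/\varepsilon\rceil .$$
Since $P_ww^{-A}=O(w^{-2})$, we can fix $w_0$ such that Lemma~\ref{lem:dense} applies to all $w\geq w_0$ and $\sum_{w\geq w_0}2P_ww^{-A}$ is less than the length of each of $J_1,J_2,J_3$. In each of these three arcs, and for each $w\geq w_0$, we reserve $P_w$ arcs of length $2w^{-A}$, called $w$-slots. All slots have disjoint interiors. Each point that we choose in $J_1\cup J_2\cup J_3$ will lie in the first half of a slot of its own.

We construct an element $\rho\in R$, finite sets $Z_w\subset G\cap J$ and points $\zeta_w$ such that, for all $w\geq w_0$,
\begin{equation}\label{eq:ind}
\{s\in\rho+L_w:\ |s-\zeta_w|\leq1\}\subset\Sigma(Z_w).
\end{equation}

\emph{The first step.} Only finitely many $\tau\in L_{w_0}$ satisfy $|\tau|\leq1$. Write each of them as a signed sum by Lemma~\ref{lem:signed}, using disjoint subarcs of $J_0$ for different $\tau$. Let $Z_{w_0}$ be the set of all points used, and let $\rho=\zeta_{w_0}$ be the sum of those which carry a minus sign. Then each $\rho+\tau$ lies in $\Sigma(Z_{w_0})$, which is \eqref{eq:ind} for $w_0$.

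Now suppose that \eqref{eq:ind} holds for $w$. We add two sets of points.

\emph{Points which correct the denominator.} There is a chain of fractional ideals
$$L_w=\fa_0\subset\fa_1\subset\dots\subset\fa_\ell=L_{w+1},\qquad \ell\leq4(w+1),$$
in which each step has the form $\fa_l=\pp^{-\kappa}\fa_{l-1}$, with $\pp$ above a split prime $p\leq w+1$. Indeed, each split prime $p\leq w$ needs two steps, and $w+1$ needs $2(w+1)$ steps if it is a split prime.

Consider one step, and write $v_\pp(\fa_l)=-\kappa j$. The group $\fa_l/\fa_{l-1}\simeq\OO/\pp^\kappa$ is cyclic of order $p^\kappa$. If $y\in G_w$ has valuation zero above $p$, then $\theta_\pp^{\,j}y$ lies in $\fa_l$ and has valuation exactly $-\kappa j$ at $\pp$. So it generates this cyclic group. By Lemma~\ref{lem:dense}, we can find such a generator in the first half of any $w$-slot. We choose $p^\kappa-1$ of them in $J_3$. Their subset sums cover $\fa_l/\fa_{l-1}$: a nonempty proper subset of a cyclic group is not stable under adding a generator, so each new generator enlarges the set of subset sums until it is the whole group.

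Doing this for all steps gives a set $V$ of at most $M_w$ points such that $\Sigma(V)$ represents every class of $L_{w+1}/L_w$.

\emph{Points which correct the position.} Choose a point of $G_w$ in each $w$-slot of $J_1$ and of $J_2$, and call this set $U$. The set $H=\sum_{u\in U}[0,1]u$ is a sum of $P_w$ parallelograms as above. So it contains a closed disc of radius $M_w+1$, say with center $\gamma$. Moreover, every $\xi\in H$ is within distance $1$ of $\Sigma(U)$. To see this, take a vertex of the polytope $\{t\in[0,1]^U:\sum t_uu=\xi\}$. It has at most two coordinates outside $\{0,1\}$, because any three vectors of the plane are linearly dependent. Rounding them to the nearest integer moves the sum by at most $1$.

\emph{The induction step.} Put $Z_{w+1}=Z_w\sqcup U\sqcup V$ and $\zeta_{w+1}=\zeta_w+\gamma$. Let $s\in\rho+L_{w+1}$ with $|s-\zeta_{w+1}|\leq1$. Choose $s_1\in\Sigma(V)$ with $s-s_1\in\rho+L_w$. As $|s_1|\leq M_w$, we have $s-s_1-\zeta_w\in H$. So there is $s_2\in\Sigma(U)\subset L_w$ with $|s-s_1-s_2-\zeta_w|\leq1$. By \eqref{eq:ind}, $s-s_1-s_2\in\Sigma(Z_w)$. Hence $s\in\Sigma(Z_{w+1})$.

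Finally take $Z=Z_W$ and $\zeta=\zeta_W$. For large $W$ we have $\rho\in L_W$, which gives (b). Property (a) holds for the points in slots by construction. For the fixed finite set $Z_{w_0}$ it holds once $W$ is large.
\end{proof}

\subsection{Unions of arcs with a given measure}
Let $\sigma$ be the measure $2\sin\phi\,d\phi$ on the half circle $\{e^{\ii\phi}:0\leq\phi\leq\pi\}$. The counterclockwise arc from $z$ to $z'$ has measure $\Tr z-\Tr z'$. A \emph{$G$-set} is a finite union of arcs of this half circle with endpoints in $G$.

\begin{Prop}\label{prop:arcs}
Let $Y$ be a $G$-set, and let $t\in\Lambda$ with $0<t<\sigma(Y)$. There is a $G$-set $E\subset Y$ with $\sigma(E)=t$.
\end{Prop}
\begin{proof}
Since $G$ is dense in the circle, we can choose an arc $J\subset Y$ in the open half circle, with endpoints in $G$, such that
$$0<\sigma(J)<\min\big(t,\sigma(Y)-t\big).$$
Put $Y'=Y\setminus J$. Let $W$ be large; in particular $t\in N_W^{-1}\ZZ$ and the endpoints of $Y'$ lie in $G_W$. Take $A$, $Z$, $\zeta$ from Lemma~\ref{lem:subset}, and set
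$$k=2W^A+1,\qquad\alpha=\frac{1+k\sqrt{-d}}2\in\OO,\qquad\xi=\zeta/\alpha .$$
We have $|\alpha|\asymp W^A$, $\vartheta(k)\leq W^{-A}$ and $1-\eta_k=1/\alpha$. By (a), the arcs from $z$ to $z\eta_k$, for $z\in Z$, lie in $J$ and have disjoint interiors. Their measures are $\Tr(z/\alpha)$. Consequently:
\begin{equation}\label{eq:arcs}
\text{for each $s\in\Sigma(Z)$, some $G$-set contained in $J$ has measure }\Tr(s/\alpha).
\end{equation}

For large $W$ the disc $|s-\zeta|\leq1$ meets $L_W$. So (b) and \eqref{eq:arcs} show that $\Tr\xi$ is within $2/|\alpha|$ of the interval $[0,\sigma(J)]$. By the choice of $J$, it follows that $0<t-\Tr\xi<\sigma(Y')$ for large $W$.

The function $\phi\mapsto\sigma(Y'\cap\{\arg z\leq\phi\})$ is $2$-Lipschitz and takes every value in $[0,\sigma(Y')]$. By Lemma~\ref{lem:dense} with exponent $A+1$, there is therefore a $G$-set $E_0\subset Y'$, with endpoints in $G_W$, such that the number $t'=t-\sigma(E_0)$ satisfies
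$$|t'-\Tr\xi|\leq2W^{-A-1}.$$
Note that $t'\in N_W^{-1}\ZZ$. For every $j\in\ZZ$, the number $\tau=t'\omega+j\sqrt{-d}/N_W$ lies in $L_W$ and has trace $t'$. For a suitable $j$ we get
$$|\tau-\xi|\leq W^{-A-1}+\sqrt d/N_W=o(W^{-A}).$$
Hence $\alpha\tau\in L_W$ and $|\alpha\tau-\zeta|\leq1$ for large $W$. By (b) and \eqref{eq:arcs}, some $G$-set $E_1\subset J$ has measure $\Tr\tau=t'$. We take $E=E_0\cup E_1$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:1} and~\ref{thm:2}}
We return to the cake. For a piece $E\subset[1/2,1]$, let $E^*=\{1-x:x\in E\}$ and
$$\lambda(E)=\nu(E^*)-\nu(E).$$
Since $h(x)+h(1-x)=c/Q(x)$, we have $\lambda([a,b])=c/Q(a)-c/Q(b)$. Thus $\lambda$ is a nonzero positive measure on $[1/2,1]$ with a continuous density.

\begin{Lem}\label{lem:swap}
Let $Y\subset[1/2,1]$ be a piece with rational cutpoints, and let $\delta\in\Delta^{-1}\Lambda$ with $0<\delta<\lambda(Y)$. There is a piece $E\subset Y$ with rational cutpoints such that $\lambda(E)=\delta$.
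\end{Lem}
\begin{proof}
The map
$$x\longmapsto z=\frac{\sqrt{-\Delta}-(2x-1)}{\sqrt{-\Delta}+(2x-1)}$$
sends $[1/2,1]$ bijectively, and counterclockwise, onto an arc of the upper half circle. We have $z\in G$ if and only if $x\in\FF\cap\RR=\QQ$. Furthermore $\Tr z=\Delta/Q(x)-2$, so $\lambda$ corresponds to $(c/\Delta)\sigma$. As $c$ is a unit of $\Lambda$, Proposition~\ref{prop:arcs} applies with $t=\Delta\delta/c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Put $e_i=2b_i-a_i=\int\psi_i\,d\nu$. By Lemma~\ref{lem:cong}, condition (3) means that $e_i\in\Delta^{-1}\Lambda$ for all $i$. So (1) implies (3) by Proposition~\ref{prop:obstruction}, and we know that (2) implies (1). We assume (3) and prove (2).

\emph{An approximate division.} Let $\varepsilon>0$ be a lower bound for the $\psi_i$. Cut $X$ into $2N$ equal cells, with $N$ large. The mean values of the $\psi_i$ on the cells $C$ solve the linear system
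$$\sum_iq_i(C)=1\quad\text{for each }C,\qquad\sum_Cq_i(C)=2Na_i\quad\text{for each }i.$$
This system has rational coefficients. So it has a rational solution $q_i(C)$ within $1/N$ of these mean values, and then $q_i(C)\geq\varepsilon/2$.

Cut each cell $C\subset[1/2,1]$ into $n^2$ intervals $C_{ij}$ of relative lengths $q_i(C)q_j(C^*)$. Put $C_{ij}$ in $X_i$ and $C_{ij}^*$ in $X_j$. The cutpoints are rational, and $X_i$ occupies the fraction $q_i(C)$ of every cell $C$ of $X$. Hence $\mu_1(X_i)=a_i$. As $\nu$ has a continuous density, the errors
$$\delta_i=e_i-\nu(X_i)$$
tend to $0$ when $N\to\infty$. They lie in $\Delta^{-1}\Lambda$, by (3) and Proposition~\ref{prop:obstruction}.

The set $Y_{ij}=\bigcup_CC_{ij}$ occupies at least the fraction $\varepsilon^2/4$ of each cell of $[1/2,1]$. Thus $\liminf_N\lambda(Y_{ij})\geq\varepsilon^2\lambda([1/2,1])/4>0$. We fix $N$ such that each $|\delta_i|$ is less than $\lambda(Y_{in})$ and $\lambda(Y_{ni})$.

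\emph{The exact correction.} Let $i<n$. If $\delta_i>0$, Lemma~\ref{lem:swap} gives $E\subset Y_{in}$ with $\lambda(E)=\delta_i$. We move $E$ from $X_i$ to $X_n$, and $E^*$ from $X_n$ to $X_i$. If $\delta_i<0$, it gives $E\subset Y_{ni}$ with $\lambda(E)=-\delta_i$. We move $E$ from $X_n$ to $X_i$, and $E^*$ from $X_i$ to $X_n$. In both cases the lengths are unchanged and $\nu(X_i)$ becomes $e_i$.

The sets $Y_{in}$ and $Y_{ni}$, for $i<n$, are pairwise disjoint, so these exchanges do not interfere. At the end $\nu(X_n)=e_n$ as well, since $\sum_ie_i=1=\nu(X)$. Therefore $\mu_2(X_i)=(a_i+e_i)/2=b_i$ for all $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Apply Theorem~\ref{thm:2} with $\psi_i=1/n$. Then $a_i=b_i=2b_i-a_i=1/n$.
\end{proof}

\begin{Rem}
The obstruction uses only that the fields $\KK_j$ have odd degree. So Theorems~\ref{thm:1} and~\ref{thm:2} remain true if the mediator may also extract real roots of odd order. With square roots, on the contrary, every $n$ becomes possible. In the last step one can then take $E=Y\cap[1/2,x]$, where $x$ solves a quadratic equation with rational coefficients.
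\end{Rem}

\section{The possible spectra}\label{sec:spectra}

To realize a given set $S$, we build $f_2$ by Cantor's back-and-forth method, as a bijection of $\QQ\cap[0,1]$. Then the mediator never leaves $\QQ$. We insert one perfect division for each element of $S$, and we avoid all other coincidences.

\begin{proof}[Proof of Theorem~\ref{thm:3}]
A spectrum contains $1$. It is closed under taking divisors because pieces can be merged.

Conversely, let $S$ be nonempty and closed under taking divisors. For a function $\varphi$ and a piece $B=\bigsqcup_l[x_l,y_l]$, write $\varphi(B)=\sum_l(\varphi(y_l)-\varphi(x_l))$. At each stage we have a finite set $T\subset\QQ\cap[0,1]$ containing $0$ and $1$, and a function $f:T\to\QQ$ with $f(0)=0$ and $f(1)=1$. The intervals between consecutive points of $T$ are called cells, and the slope of $f$ across each cell lies in $(1/2,2)$. With $g(x)=f(x)-x$, we maintain the following property:
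\begin{itemize}
\item[(P)] if a piece $B$ has its cutpoints in $T$ and $g(B)=0$, then its length lies in $\frac1n\ZZ$ for some $n\in S$.
\end{itemize}
It holds for $T=\{0,1\}$. We use three kinds of steps.

\emph{Adding a rational $x\in[0,1]\setminus T$ to the domain.} We choose a rational value $f(x)$ close to the one given by linear interpolation. Each of the finitely many new pieces $B$ has $x$ as a cutpoint, so $g(B)=0$ for only one value of $f(x)$. We avoid these values.

\emph{Adding a rational $y\in[0,1]\setminus f(T)$ to the image.} We choose a rational $x\notin T$ close to the preimage of $y$ under linear interpolation, and set $f(x)=y$. Since $g(x)=y-x$, we again have only finitely many values of $x$ to avoid.

\emph{Adding a perfect division for $n\in S$, $n\geq2$.} Cut each cell into $2n$ equal intervals, labelled $1,2,\dots,n,n,\dots,2,1$. Let $X_i$ be the union of the intervals labelled $i$. The set $T'$ of cutpoints of this division is disjoint from $T$. Extend $f$ to $T'$ by linear interpolation. Each $X_i$ then has length $1/n$, and $g(X_i)=0$.

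Let $V$ be the vector space of functions $\delta:T\cup T'\to\QQ$ which vanish on $T$ and satisfy $\delta(X_i)=0$ for all $i$. Each piece $B$ with cutpoints in $T\cup T'$ defines a linear form $\delta\mapsto\delta(B)$ on $V$. Finitely many proper affine subspaces cannot cover a neighborhood of $0$ in $V$. So we can choose $\delta\in V$, small enough to respect the bounds on the slopes, such that $(g+\delta)(B)\neq0$ whenever the form of $B$ is nonzero. We replace $f$ by $f+\delta$.

To check (P) we need only consider a piece $B$ whose form vanishes on $V$. On the space of all functions vanishing on $T$, this form is a linear combination of the forms of the $X_i$. The latter add up to zero, so we can write it as $\delta\mapsto\sum_{i\geq2}r_i\,\delta(X_i)$. This means that
$$\mathbf 1_B-\sum_{i\geq2}r_i\mathbf 1_{X_i}$$
has no jump in $T'$. It is therefore equal to a constant $e_C$ on each old cell $C$. Every $X_i$ meets every cell, so $e_C$ and all the $e_C+r_i$ lie in $\{0,1\}$. If all the $r_i$ vanish, the cutpoints of $B$ lie in $T$ and the old property (P) applies. If some $r_i$ is nonzero, it determines $e_C$, which is thus the same for all cells. Then $B$ is a union of some of the $X_i$, and its length lies in $\frac1n\ZZ$.

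We now alternate these steps so that every rational of $[0,1]$ enters the domain and the image, and every $n\in S\setminus\{1\}$ is treated. The result is an increasing bijection of $\QQ\cap[0,1]$ with difference quotients in $(1/2,2)$. Its continuous extension $f_2$ is the distribution function of a measure $\mu_2$ with density between $1/2$ and $2$. Let $\mu_1$ be the Lebesgue measure.

For each $n\in S$ we have a perfect division into $n$ pieces with rational cutpoints, so $n$ is in the spectrum. Conversely, let $m$ be in the spectrum. Queries with rational arguments have rational answers, so $\KK_j=\QQ$ for all $j$. Hence some piece $B$ with rational cutpoints has $\mu_1(B)=\mu_2(B)=1/m$. Its cutpoints lie in $T$ at some stage, and $g(B)=0$. By (P), $m$ divides an element of $S$. Thus $m\in S$.
\end{proof}

\end{document}
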